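# The Price of hp-Adaptivity without Coarsening

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $L_2$-approximation on the unit cube of $\mathbb R^d$ by discontinuous piecewise polynomials of variable order on bisection partitions. We determine how much is lost if the spaces have to be nested, that is, if cells are never merged and orders are never lowered. Let $\varphi$ be the golden ratio. If the best hp-errors of a function decay like $\exp(-bn^{1/(1+d)})$, then nested spaces of complexity $N$ attain the rate $\exp(-N^{\gamma'})$ for every $\gamma'<1/(1+\varphi d)$. For some such function, no exponent above $1/(1+\varphi d)$ is attainable. We also find the critical exponent for a range of other exponential rates. For $d\le2$ and rates in this range, the critical exponent does not drop if only the partitions have to be nested. Finally, for $d\le 2$ and an arbitrary function, we construct nested spaces of complexity $\mathcal O(n^{\varphi+\varepsilon})$ whose errors are at most 12 times the best errors of complexity $n$, and we show that $\varphi$ cannot be lowered. For $d\ge3$ this last exponent lies between $\varphi$ and $1.79$.

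**Keywords:** hp-adaptivity, tree approximation, coarsening, nested spaces, exponential convergence, instance optimality.

**MSC numbers:** 41A15, 41A17, 41A25, 41A63, 65D15, 65N50.

## 1 Introduction

An hp-adaptive method improves an approximation by subdividing cells and by raising polynomial orders. If it does nothing else, its spaces are nested. The opposite operations, merging cells and lowering orders, are called *coarsening*. In this paper we determine what can be achieved without them, by any strategy and with complete knowledge of the function.

Let $\Omega=[0,1)^d$. We bisect it repeatedly, in the directions $x_1,\dots,x_d$ taken cyclically, and call the resulting half-open boxes *cells*. A cell of generation $\ell$ has volume $2^{-\ell}$. Its sides differ by at most a factor of two, and none is shorter than its $x_1$-side. By a *tree* we mean a finite full binary tree $T$ of cells rooted at $\Omega$. Its leaves $\mathcal L(T)$ partition $\Omega$. Any finite set of cells that is closed under taking ancestors is the set of internal nodes of a unique tree.

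A polynomial has *order* at most $r$ if its total degree is at most $r-1$. An *hp-space* $V$ is given by a tree $T$ and integers $r(\Delta)\ge1$ for $\Delta\in\mathcal L(T)$. It consists of the functions that are polynomials of order at most $r(\Delta)$ on each leaf. Its complexity

$$\#V:=\sum_{\Delta\in\mathcal L(T)}r(\Delta)^d$$

is equivalent to its dimension. An *hp-function* $g$ is a function together with an hp-space containing it. We denote its complexity by $\#g$ and the set of internal nodes of its tree by $I(g)$. Thus $g$ is a polynomial on every cell that is not in $I(g)$. Overlaying the partitions gives

$$\#(g+g')\le(\#g)(\#g').\tag{1.1}$$

We write $\|\cdot\|$ and $\|\cdot\|_\Delta$ for the norms of $L_2(\Omega)$ and $L_2(\Delta)$. For real $r\ge1$, $E_r(f,\Delta)$ is the $L_2(\Delta)$-distance from $f$ to the polynomials of order at most $r$. The error of best hp-approximation is

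$$\sigma_n(f):=\min_{\#V\le n}\operatorname{dist}(f,V).$$

Binev's algorithm [1, Theorem 1.2], applied to the local errors $e_p(\Delta)=E_{p^{1/d}}(f,\Delta)^2$, finds for each $N$ an hp-function $g$ with $\#g\le N$ and

$$\|f-g\|^2\le\frac{2N-1}{N-n+1}\,\sigma_n(f)^2,\qquad n\le N.\tag{1.2}$$

The auxiliary tree in that algorithm grows incrementally, but the hp-spaces extracted from it need not be nested.

For a fixed polynomial order, coarsening is unnecessary. The near-best trees of [1, 3] are nested. The coarsening step in the first optimal adaptive finite element method [2] was removed by Stevenson [10], and even instance optimality can be obtained without it [7].

The instance optimal hp-method of Canuto, Nochetto, Stevenson, and Verani [4] does coarsen, by means of Binev's algorithm. Its authors expected this to be unavoidable [4, Section 1.2]. They exhibited a polynomial of degree $p$ on which a particular greedy rule spends about $p^2$ degrees of freedom. That example does not restrict other rules, and it leaves open how large the unavoidable loss is. The obvious upper bound comes from overlaying the best spaces of complexities $1,2,4,\dots,n$. This costs $\mathcal O(n^2)$, so it turns a rate $\exp(-bn^\gamma)$ into $\exp(-b'N^{\gamma/2})$.

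We call $(V_N)_{N\ge1}$ a *refinement sequence* if $\#V_N\le N$ and $V_N\subset V_{N+1}$ for all $N$. The inclusion means exactly that the partition is refined and the order decreases nowhere. We consider exponents

$$0<\gamma\le\frac12\quad\text{if }d\le2,\qquad\qquad \frac3{5d}\le\gamma\le\frac1d\quad\text{if }d\ge3.\tag{1.3}$$

In every dimension this range contains $\gamma=1/(1+d)$, the classical exponent for analytic functions with point singularities (see [6, 8, 9]). Define $\xi>0$ and $\gamma^\star$ by

$$\xi^2+(1-\gamma)\xi=d\gamma(1-\gamma),\qquad\gamma^\star:=\frac{\gamma}{1+\xi}.\tag{1.4}$$

**Theorem 1.1** *Let $\gamma$ satisfy* (1.3).

*(i) If $\sigma_n(f)=\mathcal O(\exp(-bn^\gamma))$ for some $b>0$, then for every $0<\gamma'<\gamma^\star$ there is a refinement sequence with*

$$\operatorname{dist}(f,V_N)=\mathcal O\big(\exp(-N^{\gamma'})\big).\tag{1.5}$$

*(ii) There is $f\in L_2(\Omega)$ with $\sigma_n(f)\le2\exp(-n^\gamma)$ for all $n$, for which no refinement sequence satisfies* (1.5) *with any $\gamma'>\gamma^\star$.*

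*(iii) If $d\le2$ and $f$ is as in (i), then for every $0<\gamma'<\gamma$ there are hp-spaces with $\#V_N\le N$ and nested partitions that satisfy* (1.5).

Let $\varphi:=(1+\sqrt5)/2$. For $\gamma=1/(1+d)$ we have $\xi=d\gamma/\varphi$, and hence

$$\gamma^\star=\frac1{1+\varphi d}.$$

Without coarsening, the exponents $1/2$, $1/3$, $1/4$ in dimensions one, two, three therefore become approximately $0.382$, $0.236$, $0.171$. By part (iii), for $d\le2$ this loss is avoided by lowering orders, without ever merging cells.

The second theorem makes no assumption on the rate. Define $\rho$ and $\tau\in(1/2,1)$ by

$$\rho:=\max\{1,\,2-2/d\},\qquad\rho(1-\tau^2)=\tau.\tag{1.6}$$

Then $1+\tau=\varphi$ for $d\le2$, and $1+\tau<1.79$ for all $d$.

**Theorem 1.2** *(i) For every $f\in L_2(\Omega)$, the algorithm of Section 3 yields hp-spaces $V_1\subset V_2\subset\cdots$ such that for all $n$ and all $\varepsilon>0$*

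$$\operatorname{dist}(f,V_n)\le12\,\sigma_n(f),\qquad\#V_n\le C(d,\varepsilon)\,n^{1+\tau+\varepsilon}.$$

*(ii) For all $f$ outside a set of first category in $L_2(\Omega)$, there are no $a<\varphi$, $C>0$, and hp-spaces $V_n$ with nested partitions such that $\operatorname{dist}(f,V_n)\le C\sigma_n(f)$ and $\#V_n\le Cn^a$ for all $n$.*

*In particular, the exponent $\varphi$ is sharp for $d=1,2$.*

**Remark 1.3** For $d=1$ both theorems are also statements about conforming hp-finite elements. Consider the weak form of $-u''=F$ with $u(0)=0$ and the natural condition at $1$. The energy error of the Galerkin solution is $\operatorname{dist}(u',V)$, where $V$ is the hp-space of derivatives of the trial functions. Every $f\in L_2$ occurs as $u'$ for some functional $F$.

**Remark 1.4** The upper bounds use approximants of higher complexity than the current one, so they describe strategies that can look ahead. The function in Theorem 1.1(ii) has infinitely many localized features, and no loss is claimed for functions with finitely many classical singularities. We do not decide the endpoint $\gamma'=\gamma^\star$, nor the exact exponent in Theorem 1.2 for $d\ge3$.

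Section 2 establishes the properties of polynomials behind the upper bounds. Theorem 1.2 is proved in Section 3, and Theorem 1.1 in Sections 4 and 5.

## 2 Local Estimates for Polynomials

In this section $n\ge2$, and constants depend only on $d$ unless indicated otherwise. The classical univariate inequalities that we use can be found in [5].

Let $u$ be a polynomial of order at most $n$, and let $K$ be a cell with side lengths $h=(h_1,\dots,h_d)$. Expansion in Legendre polynomials gives

$$\sup_K|u|\le n^d|K|^{-1/2}\|u\|_K.\tag{2.1}$$

We use the scaled derivatives $D_K^\mu u:=|K|^{1/2}h^\mu\partial^\mu u$. If $\Delta\subset K$ lies $\ell\ge0$ generations below $K$, then (2.1) and Markov's inequality on $\Delta$ give

$$\sup_\Delta|D_K^\mu u|\le\big(4^\ell n^{d+3}\big)^{|\mu|}\|u\|_\Delta,\qquad|\mu|\ge1.\tag{2.2}$$

For integers $r\ge1$, Taylor's formula gives

$$E_r(u,\Delta)\le e^d\,2^{-r\lfloor\ell/d\rfloor}\max_{|\mu|=r}\sup_K|D_K^\mu u|.\tag{2.3}$$

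Let $\#g\le n$ and $K\in I(g)$. Call a leaf of $g$ *large in $K$* if it is contained in $K$ and has volume at least $n^{-2d-2}|K|$. The other leaves in $K$ cover at most the fraction $n^{-2d-1}$ of $K$. The *effective order* $\bar r(K)=\bar r(K;g,n)$ is the maximal order of a leaf that is large in $K$. Each leaf is large in at most $C\log n$ cells, so

$$\#\{K\in I(g):\bar r(K)>\lambda\}\le C(\log n)\,\frac{\#g}{\lambda^d},\qquad\lambda>0.\tag{2.4}$$

**Lemma 2.1** *Let $\#g\le n$, $K\in I(g)$, and $r=\bar r(K;g,n)$. Every polynomial $w$ of order at most $n$ satisfies*

$$E_r(w,K)\le n^{Cr}\|w-g\|_K.$$

**Proof.** Let $|\mu|=r$ and $u:=D^\mu_Kw$. On each large leaf we have $u=D_K^\mu(w-g)$, so $|u|\le n^{Cr}\|w-g\|_K$ there by (2.2). By (2.1), the remaining leaves carry at most the fraction $n^{2d}n^{-2d-1}\le1/2$ of $\|u\|_K^2$. Hence $|K|^{-1/2}\|u\|_K\le\sqrt2\,n^{Cr}\|w-g\|_K$. Now apply (2.1) to $u$, and then (2.3) to $w$ with $\ell=0$. ∎

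To measure the size of a cell $\Delta\subset K$, rescale $K$ to the unit cube. Let $h_i$ now be the sides of $\Delta$, and let $c_i\ge h_i/2$ be the distance from the $i$-th coordinate of its center to $\{0,1\}$. Set

$$\theta(\Delta,K):=\max_i\frac{h_i}{\sqrt{c_i}}\le\sqrt2.$$

This quantity does not decrease when $\Delta\ne K$ is replaced by its parent, because one $h_i$ doubles and the corresponding $c_i$ at most doubles.

**Lemma 2.2** *(a) For $0<\delta\le2$, at most $C\delta^{-d\rho}\log(4/\delta)$ cells $\Delta\subset K$ satisfy $\theta(\Delta,K)>\delta$.*

*(b) Let $u$ have order at most $p$, and let $u_k$ be its Taylor polynomial of order $k$ at any point $y\in\Delta\subset K$. Then*

$$\|u-u_k\|_\Delta\le2^{1-k}\,p^d\,e^{12d\,\theta(\Delta,K)\,p}\,\|u\|_K.$$

**Proof.** We may assume that $K$ is the unit cube.

(a) Consider a generation whose cells have longest side $h$. The condition $\theta>\delta$ requires $h>\delta^2/2$ and $c_i<h^2/\delta^2$ for some $i$. At most $Ch^{-d}\min\{1,h^2/\delta^2\}$ cells of this generation qualify. Summing over the dyadic values of $h$ proves the claim, since $d\rho=\max\{d,2d-2\}$.

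(b) Let $z\in\Delta$, and let $\zeta\in\mathbb C$ with $|\zeta|\le2$. The number $\omega:=y_i+\zeta(z_i-y_i)$ is within $3h_i$ of the $i$-th coordinate $x$ of the center of $\Delta$. The quantity $|\omega|-\operatorname{Re}\omega$ is at most $9h_i^2/x$ if $x\ge6h_i$, and at most $6h_i\le36h_i^2/x$ otherwise. The same argument applies to $1-\omega$, so

$$|\omega|+|1-\omega|\le1+72\theta^2\le\cosh(12\theta).$$

Bernstein's estimate on ellipses, applied in each variable, gives

$$|u(y+\zeta(z-y))|\le M:=e^{12d\theta p}\sup_K|u|.$$

By Cauchy's estimate in $\zeta$, the homogeneous Taylor term of degree $j$ has modulus at most $2^{-j}M$ at $z$. Sum over $j\ge k$ and use (2.1). ∎

The next result says that if one hp-function is subdivided where a nearby one is not, then high orders are needed on only few of the additional cells.

**Proposition 2.3** *Let $\#g,\#g'\le n$, $1\le q\le n$, and $\varepsilon>0$. The number of cells $\Delta\in I(g')\setminus I(g)$ with*

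$$E_{q^{1/d}}(g,\Delta)>n^{-2}\|g-g'\|$$

*is at most $C(d,\varepsilon)\,n^\varepsilon(n/q)^\rho$.*

**Proof.** Fix an integer $m>2/\varepsilon$. We may assume $n\ge m$. Put $\eta:=\|g-g'\|$, $M:=(n/q)^{1/(dm)}$, and $p_i:=n^{1/d}M^{-i}$ for $0\le i\le m$. Define

$$B_i:=\{\Delta\in I(g')\setminus I(g):E_{p_i}(g,\Delta)>i\,n^{-3}\eta\}.$$

Then $B_0$ is empty, and $B_m$ contains all the cells to be counted.

Fix $i<m$. Write $\bar r(K)=\bar r(K;g',n)$, and let $H$ be the set of $K\in I(g')$ with $C_1\bar r(K)\log n>p_{i+1}$, where $C_1$ is a large constant. By (2.4),

$$\#H\le C(\log n)^{d+1}\,n/p_{i+1}^d.$$

Let $\Delta\in B_{i+1}\setminus(B_i\cup H)$. Starting at $\Delta$, move to the parent as long as the parent belongs to $I(g')\setminus(I(g)\cup B_i\cup H)$. Call the cell where we stop $K$. It is either a child of a member of $B_i\cup H$, or a leaf of $g$. In the second case its order exceeds $p_{i+1}$, since $\Delta\in B_{i+1}$. So there are at most $2\#B_i+2\#H+n/p_{i+1}^d$ possibilities for $K$.

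We claim that $\theta(\Delta,K)>1/(48dM)$. Since $K\notin B_i$, there is a polynomial $w$ of order at most $p_i$ with $\|g-w\|_K\le in^{-3}\eta$. In particular, $\|w-g'\|_K\le2\eta$. By Lemma 2.1 we can write $w=w_0+u$, where $w_0$ has order at most $\bar r(K)\le p_{i+1}$ and $\|u\|_K\le2\eta\,n^{C\bar r(K)}$. If the claim failed, Lemma 2.2(b) would give

$$E_{p_{i+1}}(u,\Delta)\le8\cdot2^{-p_{i+1}}e^{p_{i+1}/4}\,n^{d+C\bar r(K)}\,\eta\le n^{-3}\eta,$$

because $K\notin H$ and $C_1$ is large. Then $E_{p_{i+1}}(g,\Delta)\le(i+1)n^{-3}\eta$, contrary to $\Delta\in B_{i+1}$.

Lemma 2.2(a) now yields

$$\#B_{i+1}\le CM^{d\rho}(\log n)\Big(\#B_i+(\log n)^{d+1}M^{d(i+1)}\Big).$$

Since $\rho\ge1$, the numbers $b_i:=M^{-id\rho}\#B_i$ satisfy

$$b_{i+1}\le C(\log n)\big(b_i+M^{d\rho}(\log n)^{d+1}\big).$$

As $M^{d\rho}\le n^{2/m}$, we obtain $b_m\le C(d,\varepsilon)n^\varepsilon$. Finally, $M^{md\rho}=(n/q)^\rho$. ∎

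## 3 Near-Best Results for a Refinement-Only Strategy

In this section and the next, $n_j:=2^j$. For $j\ge1$, let $\hat g_j$ be the approximant in (1.2) with $N=n_j$, so that $\|f-\hat g_j\|\le2\sigma_{n_{j-1}}(f)$. Set $g_1:=\hat g_1$. For $j>1$, set $g_j:=\hat g_j$ if $\|f-\hat g_j\|\le\frac12\|f-g_{j-1}\|$, and $g_j:=g_{j-1}$ otherwise. Then $\#g_j\le n_j$ and

$$\eta_j:=\|f-g_j\|\le4\sigma_{n_{j-1}}(f).\tag{3.1}$$

Every change of $g_j$ reduces $\eta_j$ by a factor of at least two. We write $I_j:=I(g_j)$.

For $t\ge1$, let $p_t(\Delta)$ be the smallest integer $r\ge1$ with

$$E_r(f,\Delta)\le\max_{t\le k\le2t}\|f-g_k\|_\Delta+\frac{\eta_t}{n_t},\tag{3.2}$$

and let $p_t(\Delta):=\infty$ if there is none. If $t\le k\le2t$ and $\Delta\notin I_k$, then $p_t(\Delta)$ does not exceed the order of $g_k$ on $\Delta$. In particular,

$$p_t(\Delta)^d\le n_k\qquad\text{for }\Delta\notin I_k,\quad t\le k\le2t.\tag{3.3}$$

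**Refinement Algorithm.** Start with $T_0:=\{\Omega\}$ and order one. For $t=1,2,\dots$:

(i) compute $g_k$ for $k\le2t$;

(ii) starting from $T_{t-1}$, keep subdividing any leaf $\Delta$ for which

$$\Delta\in I_s\quad\text{and}\quad p_t(\Delta)^d>n_s^\tau\qquad\text{for some }s\in[t,2t];\tag{3.4}$$

(iii) denote the resulting tree by $T_t$ and the set of cells just subdivided by $A_t$;

(iv) give each leaf $\Delta$ of $T_t$ the larger of $p_t(\Delta)$ and the order it inherits from stage $t-1$, and denote the resulting hp-space by $V^t$.

Step (ii) terminates because the sets $I_s$ are finite. By (3.3) and (3.4), every order $r$ in $V^t$ satisfies $r^d\le n_t$. The spaces are nested by construction. The indices $s>t$ in (3.4) make us subdivide early those cells on which a high order would later become expensive.

**Lemma 3.1** *For all $k\ge t$ and $\varepsilon>0$, we have $\#(A_t\setminus I_k)\le C(d,\varepsilon)\,n_k^{\tau+\varepsilon}$. Moreover, $\#A_t\le C(d)\,n_t$.*

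**Proof.** First let $k\le2t$. We count the cells $\Delta\notin I_k$ that satisfy (3.4) with a given $s$. By (3.3), there are none unless $s<k/\tau$. If $s\le\tau k$, there are at most $\#I_s\le n_k^\tau$.

In the remaining cases put $n:=\max\{n_s,n_k\}\le n_k^2$ and $q:=n_s^\tau$. From (3.2) and (3.4),

$$E_{q^{1/d}}(g_k,\Delta)>\eta_t/n_t\ge n^{-2}\|g_k-g_s\|.$$

By Proposition 2.3, the number of these cells is at most $Cn_k^{\varepsilon/2}(n/q)^\rho$. We claim that $(n/q)^\rho\le n_k^\tau$. By (1.6), its binary logarithm is

$$\rho(k-\tau s)\le\rho(1-\tau^2)k=\tau k\qquad\text{if }\tau k<s\le k,$$

$$\rho(1-\tau)s\le\frac{k}{1+\tau}\le\tau k\qquad\text{if }k<s<k/\tau.$$

The last step uses $\tau^2+\tau\ge\tau^2+\tau/\rho=1$. Summing over the $t+1$ values of $s$ proves the first assertion for $k\le2t$.

Taking $k=t$ and $\varepsilon=1-\tau$ gives $\#A_t\le Cn_t$. This also covers $k>2t$, since then $n_t\le n_k^\tau$. ∎

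**Proof of Theorem 1.2(i).** The internal nodes of $T_t$ lie in $\bigcup_{s\le2t}I_s$, so $T_t$ has at most $2n_t^2$ leaves. The squared errors of the distinct functions among $g_t,\dots,g_{2t}$ sum to at most $\frac43\eta_t^2$. Hence (3.2) gives

$$\operatorname{dist}(f,V^t)\le\big(\sqrt{4/3}+\sqrt2\big)\eta_t\le3\eta_t.\tag{3.5}$$

Next we estimate $\#V^u$. By Lemma 3.1, $T_u$ has at most $Cn_u$ leaves. Those whose order $r$ satisfies $r^d\le n_u^\tau$ contribute at most $Cn_u^{1+\tau}$.

Let $\Delta$ be any other leaf. Its order equals $p_t(K)$ for some $t\le u$, where $K$ is the leaf of $T_t$ containing $\Delta$. Thus $n_u^\tau<p_t(K)^d\le n_t$, which implies $u<2t$. Since $K$ was not subdivided at stage $t$, rule (3.4) shows that $K\notin I_t$ and $K\notin I_u$. There are three possibilities.

- $\Delta\ne K$. Then the parent of $\Delta$ is contained in $K$, so it belongs to $A_v\setminus I_u$ for some $v\le u$.
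- $\Delta=K$, and $\Delta$ is not a leaf of $g_t$. Then its parent belongs to $A_v\setminus I_t$ for some $v\le t$.
- $\Delta=K$ is a leaf of $g_t$. Then its order does not exceed the order of $g_t$ on it.

By Lemma 3.1, the first two cases account for at most $Cu^2n_u^{\tau+\varepsilon/2}$ leaves, each of which contributes at most $n_u$. The third case contributes at most $\sum_{t\le u}n_t\le2n_u$ in total. Therefore $\#V^u\le C(d,\varepsilon)n_u^{1+\tau+\varepsilon}$.

Finally, set $V_n:=V^t$, where $t\ge1$ is minimal with $n_{t-1}\ge n$. Then $n_t<4n$, and the error estimate follows from (3.1) and (3.5). ∎

For the lower bound we use a polynomial of high order that invites subdivision, as in [4, Example 1]. Here the subdivision is forced on every strategy.

**Proof of Theorem 1.2(ii).** Let $k$ and $m$ be large powers of two with $k^\varphi\le m<2k^\varphi$. In each grid cube of side $1/k$, take a corner cube of side $1/m$. Let $v$ equal $1$ and $-1$ on the two $x_1$-halves of each corner cube, and $0$ elsewhere. Then $\#v\le Ck^d\log m$. We claim that, for some $c=c(d)>0$,

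$$\operatorname{dist}(v,V)<\tfrac14\|v\|\quad\Longrightarrow\quad V\text{ has at least }ck^d\text{ leaves, or }\#V\ge cm^d.\tag{3.6}$$

Let $\Delta$ be a cell with $x_1$-side $H\ge4/k$. Let $v_\Delta$ be the restriction of $v$ to the middle half of $\Delta$ in the $x_1$-direction. Then $2\|v_\Delta\|^2=\|v\|_\Delta^2=|\Delta|\,\|v\|^2$.

Let $w$ be a polynomial of order at most $r$. We apply Poincaré's inequality in $x_1$ on each corner cube, followed by the Bernstein inequality $\int_{-1}^1(1-x^2)(w')^2\le r^2\int_{-1}^1w^2$ scaled to $\Delta$. This gives

$$|\langle w,v_\Delta\rangle|\le\frac{Cr}{mH}\,\|w\|_\Delta\|v_\Delta\|.$$

Now take for $w$ the orthogonal projection of $v$ on $\Delta$, and test $v-w$ against $v_\Delta$. It follows that $E_r(v,\Delta)\ge\frac12\|v\|_\Delta$ whenever $r\le c_0mH$, for some $c_0=c_0(d)>0$.

Suppose that $\operatorname{dist}(v,V)<\frac14\|v\|$ and that $V$ has fewer than $\frac12(k/8)^d$ leaves. The leaves with $H<4/k$ have total volume at most $1/2$. Those with $H\ge4/k$ and $r\le c_0mH$ have total volume at most $1/4$. Each of the remaining leaves satisfies $r^d\ge(c_0m/2)^d|\Delta|$. This proves (3.6).

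Fix $1\le a<\varphi$ and $C_0\ge1$. Let $\mathcal G$ be the set of $f$ that admit spaces with nested partitions, $\#V_n\le C_0n^a$, and $\operatorname{dist}(f,V_n)\le C_0\sigma_n(f)$ for all $n$. There are finitely many hp-spaces of each complexity, so a diagonal argument shows that $\mathcal G$ is closed. Since countably many pairs $(a,C_0)$ suffice, it remains to show that $\mathcal G$ has no interior point.

The $L_2$-modulus of continuity of $v$ at step $h$ is at most $C\sqrt{mh}\,\|v\|$. By Jackson's theorem, there is a polynomial $P$ of order $p=C_2m$ with

$$\|v-P\|\le\frac{\|v\|}{8(C_0+1)},$$

where the integer $C_2$ depends only on $d$ and $C_0$. We may arrange that $P$ has degree exactly $p-1$.

Let $f_0$ be any polynomial, of order $r_0$, say. We show that $f:=f_0+\nu P\notin\mathcal G$ for all $\nu>0$ when $k$ is large. Since the polynomials are dense, this finishes the proof.

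Suppose that $f\in\mathcal G$. For $n':=r_0^d\,\#v$ we have $\sigma_{n'}(f)\le\nu\|v-P\|$. Raising all orders in $V_{n'}$ to at least $r_0$ gives a space $V$ with

$$\operatorname{dist}(v,V)\le\tfrac18\|v\|,\qquad\#V\le r_0^dC_0(n')^a=o(m^d).$$

By (3.6), $V_{n'}$ has at least $ck^d$ leaves. For $n'':=p^d>n'$ we have $\sigma_{n''}(f)=0$, so all orders in $V_{n''}$ are at least $p$. Since the partitions are nested,

$$\#V_{n''}\ge ck^dp^d\ge c'(n'')^{1+1/\varphi}=c'(n'')^\varphi,$$

with $c'>0$ independent of $k$. For large $k$ this contradicts $\#V_{n''}\le C_0(n'')^a$. ∎

## 4 Refinement Strategy for Exponential Rates

Let $\gamma$ satisfy (1.3), and put $\beta:=d\gamma\le1$. We shall use

$$\xi<\beta,\qquad\xi\le1-\gamma,\qquad\rho(1-\beta)\le1-\beta+\xi.\tag{4.1}$$

To verify these, note that the increasing function $x\mapsto x+x^2/(1-\gamma)$, $x\ge0$, takes the value $\beta$ at $\xi$. This gives the first inequality. Its value at $1-\gamma$ is $2(1-\gamma)\ge\beta$, which gives the second. The third is trivial for $d\le2$. For $d\ge3$, the value at $(\rho-1)(1-\beta)$ is at most $(1-\beta)(2-\beta)$, and this is at most $\beta$ because $\beta\ge3/5$.

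Let $f$ be as in Theorem 1.1(i), and fix $0<\varepsilon<1/4$. Put

$$\Lambda_t:=b\,n_t^\gamma,\qquad\lambda_t:=n_t^{\gamma(1-\varepsilon)}.$$

In this section constants may depend on $d,\gamma,b,\varepsilon$, and $f$. We take $t\ge t_0$ with $t_0$ sufficiently large, and we repeatedly use that $t\lambda_t=o(\Lambda_t)$.

We first replace the best approximants by functions whose trees are almost nested.

**Lemma 4.1** *There are hp-functions $w_t$ and nested trees $U_t$, with sets of internal nodes $J_t\supset I(w_t)$, such that*

$$\#w_t\le n_t,\qquad\|f-w_t\|\le e^{-\Lambda_t/2},\qquad\#\big(J_t\setminus I(w_t)\big)\le Cn_t^{1-\beta+2\varepsilon}.$$

**Proof.** Choose $g_t$ with $\#g_t\le n_t$ and $\|f-g_t\|\le Ce^{-\Lambda_t}$. Write $I_t:=I(g_t)$ and $\bar r_t(\Delta):=\bar r(\Delta;g_t,2^{\lceil t/\varepsilon\rceil})$.

Start with $U_{t_0-1}:=\{\Omega\}$. To obtain $U_t$ from $U_{t-1}$, keep subdividing any leaf $\Delta\in I_t$ that satisfies at least one of the following conditions:

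(a) $\Delta\in I_s$ for all $s$ with $t\le s\le t/\varepsilon$;

(b) $\bar r_t(\Delta)>\lambda_t$.

Consider the cells of $J_t\setminus I_t$. At most $2n_t^\varepsilon$ of them were subdivided at stages $v<\varepsilon t$. A cell subdivided at a stage $v\in[\varepsilon t,t]$ failed (a), so it satisfied (b). By (2.4), there are at most $Cv\,n_v/\lambda_v^d$ such cells for each $v$. Hence $\#(J_t\setminus I_t)\le Cn_t^{1-\beta+2\varepsilon}$.

We define $w_t$ on the tree with internal nodes $J_t\cap I_t$. On those of its leaves that are leaves of $g_t$, set $w_t:=g_t$. Any other leaf $\Delta$ is a leaf of $U_t$ that belongs to $I_t$, so it fails both (a) and (b). Thus some $g_s$ with $t\le s\le t/\varepsilon$ is a polynomial on $\Delta$.

On $\Delta$, let $w_t$ be the best approximation to this $g_s$ of order $\bar r_t(\Delta)\le\lambda_t$. By Lemma 2.1,

$$\|f-w_t\|_\Delta\le\|f-g_s\|+e^{Ct\lambda_t}\|g_s-g_t\|\le Ce^{Ct\lambda_t-\Lambda_t}.$$

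Summing over at most $n_t$ leaves gives the error bound. Since $\bar r_t(\Delta)$ is the order of a leaf of $g_t$ inside $\Delta$, we have $\#w_t\le\#g_t$. ∎

Let $r_s(y)$ be the order of the leaf of $w_s$ that contains the point $y$. We prescribe the orders

$$R_t(\Delta):=\min\Big\{\lceil\Lambda_t\rceil,\ \min_{s\ge t}\ \min_{y\in\Delta}\ \max\big\{r_s(y),\lceil n_s^{\xi/d}\rceil\big\}\Big\}.\tag{4.2}$$

They do not decrease when $t$ increases or when $\Delta$ is replaced by a descendant. On nested trees they therefore define nested spaces.

Let $\Delta$ be a cell contained in a leaf $K$ of $w_t$, and let $r(K)$ be the order of that leaf. At stage $t$ we call $\Delta$

- *unresolved* if $E_{R_t(\Delta)}(w_t,\Delta)>e^{-\lambda_t}$;
- *wide* if $\theta(\Delta,K)\,r(K)>\lambda_t$.

Each property passes from $\Delta\ne K$ to its parent. By Lemma 2.2(a) and $\sum_Kr(K)^d\le n_t$, the number of wide cells is at most

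$$Ct\,(n_t/\lambda_t^d)^\rho\le Cn_t^{\rho(1-\beta)+3\varepsilon}.\tag{4.3}$$

By Lemma 2.2(b), there is an integer $k_t\le C\lambda_t$ with the following property. If $\Delta$ is not wide, then the Taylor polynomial $\pi$ of order $k_t$ of $w_t$ at any point of $\Delta$ satisfies

$$\|w_t-\pi\|_\Delta\le\tfrac12e^{-\lambda_t}.\tag{4.4}$$

The main step is to count the unresolved cells. The idea is that a significant derivative of $w_t$ can disappear from a later $w_s$ only after a long chain of subdivisions, and the cells along that chain must have high order.

**Lemma 4.2** *At most $Cn_t^{1-\beta+\xi+3\varepsilon}$ cells are unresolved at stage $t$.*

**Proof.** By (4.1) and (4.3), we need only count the unresolved cells $\Delta$ that are not wide. For such a cell, (4.4) gives $R:=R_t(\Delta)<k_t<\min\{\Lambda_t,n_t^\gamma\}$. By (4.2), we can then choose $s\ge t$ and $y\in\Delta$ with

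$$r_s(y)\le R,\qquad n_s^{\xi/d}\le R<n_t^\gamma.\tag{4.5}$$

In particular, $s\le\beta t/\xi$. We abbreviate $D^\mu:=D_\Delta^\mu$. Derivatives at a point always refer to the polynomial piece containing that point. Let $\Delta_i$ be the cell containing $y$ that lies $i$ generations below $\Delta$.

*Step 1: A derivative that is not small near $y$.* Compare the Taylor polynomials of $w_t$ at $y$ of orders $R$ and $k_t$. Since $\Delta$ is unresolved, (4.4) shows that they differ by more than $\frac12e^{-\lambda_t}$ in $L_2(\Delta)$. Hence $|D^\nu w_t(y)|\ge\frac12e^{-d-\lambda_t}$ for some $\nu$ with $R\le|\nu|<k_t$.

Put $A:=n_t^{d+4}$. Choose $\mu$ to maximize $A^{-|\mu|}|D^\mu w_t(y)|$ over $|\mu|\ge R$, and put $k:=|\mu|$. The maximum is at least $n_t^{-C\lambda_t}$, and by (2.2) it is at most $Cn_t^{-k}$. Therefore

$$R\le k\le C\lambda_t.$$

Maximality gives $|D^{\mu+\nu}w_t(y)|\le A^{|\nu|}|D^\mu w_t(y)|$ for all $\nu$. Choose $i_0\le Ct$ so that the sides of $\Delta_{i_0}$, relative to those of $\Delta$, are at most $1/(3dA)$. Expanding $D^\mu w_t$ at $y$, we obtain

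$$|D^\mu w_t(z)|\ge(2-e^{1/3})\,|D^\mu w_t(y)|\ge e^{-Ct\lambda_t},\qquad z\in\Delta_{i_0}.\tag{4.6}$$

*Step 2: The derivative persists.* For $z\in\Delta$, let $\ell_v(z)$ be the number of generations by which the leaf of $w_v$ containing $z$ lies below $\Delta$. Set $\ell_v(z):=0$ if that leaf contains $\Delta$, as it does for $v=t$. Put

$$L_v:=\lfloor\Lambda_v/(100k)\rfloor.$$

For $v\ge t$ we have $L_v\ge cn_t^{\gamma\varepsilon}$, so $L_v\ge2i_0$ and $L_v\ge s+1$. We claim that for $z\in\Delta_{i_0}$ and $u\ge t$,

$$\ell_v(z)\le2L_v\ \text{ for all }t<v\le u\quad\Longrightarrow\quad r_u(z)>k.\tag{4.7}$$

Indeed, under this hypothesis $w_v-w_{v-1}$ is a polynomial of order at most $n_v$ on a cell that contains $z$ and lies at most $2L_v$ generations below $\Delta$. Its norm is at most $2e^{-\Lambda_{v-1}/2}\le2e^{-\Lambda_v/4}$. By (2.2) and $k\le C\lambda_v$,

$$|D^\mu(w_v-w_{v-1})(z)|\le16^{\Lambda_v/100}\,e^{Cv\lambda_v}\cdot2e^{-\Lambda_v/4}\le e^{-\Lambda_v/5}.$$

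The sum of these bounds over all $v>t$ is smaller than the right side of (4.6). Hence $D^\mu w_u(z)\ne0$, which proves (4.7).

*Step 3: A chain of leaves of high order.* We have $r_s(y)\le k$. By (4.7), there is therefore a first index $u\in(t,s]$ with $\ell_u(y)>L_u$. For $i_0<i\le L_u$, let $S_i\subset\Delta_{i_0}$ be the sibling of $\Delta_i$. The cells $S_i$ are disjoint nodes of the tree of $w_u$.

The functions $w_v$ with $t<v\le u$ have fewer than $2^{u+1}$ leaves altogether. Those lying more than $i+u+1$ generations below $\Delta$ cannot cover $S_i$. So there is a point $z_i\in S_i$ with

$$\ell_v(z_i)\le i+u+1\qquad\text{for all }t<v\le u.$$

We check the hypothesis of (4.7) at $z_i$. If $i\le L_v$, then $\ell_v(z_i)\le L_v+u+1\le2L_v$. If $i>L_v$, then $v<u$ and hence $\ell_v(y)\le L_v<i$. In this case $y$ and $z_i$ lie in the same leaf of $w_v$, so $\ell_v(z_i)\le L_v$.

Thus every $S_i$ contains a leaf of $w_u$ of order greater than $k$. By (4.5), the leaves of $w_u$ inside $\Delta$ contribute to $\#w_u$ at least

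$$(L_u-i_0)k^d\ge c\,n_u^\gamma k^{d-1}\ge c\,n_u^\gamma\,n_s^{\xi-\xi/d}.\tag{4.8}$$

*Step 4: Counting.* Let $\mathcal B_s$ be the set of cells under consideration for which the index $s$ was chosen. By (4.8) and $\#w_u\le n_u$, a pairwise disjoint subfamily of $\mathcal B_s$ has at most

$$C\sum_{u\le s}n_u^{1-\gamma}\,n_s^{-\xi+\xi/d}\le Cn_s^{1-\gamma-\xi+\xi/d}$$

members.

Suppose that $\Delta\in\mathcal B_s$ lies $\ell$ generations below a leaf of $w_t$. Applying (2.2) and (2.3) on that leaf gives

$$e^{-\lambda_t}<C\big(2^{-\lfloor\ell/d\rfloor}n_t^{d+3}\big)^R.$$

By (4.5), it follows that $\ell+1\le C(t+\lambda_t/R)\le Ct\,n_t^\gamma n_s^{-\xi/d}$.

The minimal cells of $\mathcal B_s$ are pairwise disjoint. Every member of $\mathcal B_s$ lies between a minimal one and a leaf of $w_t$. Consequently,

$$\#\mathcal B_s\le Ct\,n_t^\gamma\,n_s^{1-\gamma-\xi}\le Ct\,n_t^{\gamma+(1-\gamma-\xi)\beta/\xi}=Ct\,n_t^{1-\beta+\xi}.$$

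The second inequality uses $1-\gamma-\xi\ge0$ and $s\le\beta t/\xi$. The equality is (1.4), written as $\beta(1-\gamma)/\xi=\xi+1-\gamma$. Summing over the at most $Ct$ values of $s$ completes the proof. ∎

**Proof of Theorem 1.1(i).** Take the cells of $J_t$ together with all cells that are unresolved at some stage $v\in[t_0,t]$. This set is finite and closed under taking ancestors. Let $T_t$ be the tree with these internal nodes, and give its leaves the orders $R_t(\Delta)$. The resulting spaces $V^t$ are nested.

Each leaf of $T_t$ is contained in a leaf of $w_t$. By (4.2) with $s=t$, those that coincide with a leaf of $w_t$ contribute at most $\#w_t+Cn_t\cdot n_t^\xi$ to the complexity. Any other leaf has a parent outside $I(w_t)$. By Lemmas 4.1 and 4.2 there are at most $Cn_t^{1-\beta+\xi+3\varepsilon}$ such leaves, and each contributes at most $\lceil\Lambda_t\rceil^d\le Cn_t^\beta$. Hence

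$$\#V^t\le Cn_t^{1+\xi+3\varepsilon}.\tag{4.9}$$

No leaf of $T_t$ is unresolved at stage $t$, so

$$\operatorname{dist}(f,V^t)\le e^{-\Lambda_t/2}+(\#V^t)^{1/2}e^{-\lambda_t}\le e^{-\lambda_t/2}.$$

Set $V_N:=V^t$ for the largest $t\ge t_0$ such that the right side of (4.9) is at most $N$. If there is no such $t$, let $V_N$ be the constants. For large $N$ we have $\lambda_t\ge cN^{\gamma(1-\varepsilon)/(1+\xi+3\varepsilon)}$. Choosing $\varepsilon$ small gives (1.5). ∎

**Proof of Theorem 1.1(iii).** Repeat the construction with wide cells in place of unresolved ones. Give each leaf the smaller of $k_t$ and the order of $w_t$ on it. The partitions are nested. Since $\rho=1$, Lemma 4.1 and (4.3) bound the complexity by

$$n_t+Cn_t^{1-\beta+3\varepsilon}k_t^d\le Cn_t^{1+3\varepsilon}.$$

By (4.4), the error is again at most $e^{-\lambda_t/2}$, and we conclude as before. ∎

## 5 Sharpness of the Exponential Rate

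It remains to prove Theorem 1.1(ii). The function is assembled from blocks, each consisting of a monomial and many narrow spikes of much smaller norm. A refinement sequence must either subdivide long before the spikes matter, or carry a high order through all the cells that lead to them.

For a large integer $n$, put

$$p:=\lceil n^{\xi/d}\rceil,\qquad\Lambda:=n^\gamma,\qquad L:=2\lceil p^{d-1}\Lambda\rceil.$$

Let $M=2^j$ be the largest power of two not exceeding $n/(L\log^3n)$. By (4.1), we have $p\log^2n=o(\Lambda)$ and $M\to\infty$ as $n\to\infty$. Moreover,

$$Mp^d=n^{1-\gamma+\xi/d+o(1)},\qquad MLp^d=n^{1+\xi+o(1)}.\tag{5.1}$$

In each of the $M$ cells $X$ of generation $j$, choose a descendant $Z_X$ lying $L$ generations below $X$. Let $z_X:=|Z_X|^{-1/2}\chi_{Z_X}$, and define

$$G_n:=n^{-p}x_1^p+e^{-2\Lambda}\sum_Xz_X.$$

The second term has norm at most $\sqrt n\,e^{-2\Lambda}$, so $\|G_n\|\le2n^{-p}$ for large $n$.

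**Lemma 5.1** *Let $F$ be an hp-function. If $n$ is sufficiently large, then $\sigma_m(F+G_n)\le\exp(-m^\gamma)$ for all $m\ge\#F$.*

**Proof.** If $m\le(\#F)(p+1)^d$, approximate by $F$. Here $m^\gamma\le(\#F)(p+1)$ because $d\gamma\le1$, so the error bound $2n^{-p}$ suffices.

If $(\#F)(p+1)^d<m\le n$, approximate by $F+n^{-p}x_1^p$. The error is at most $\sqrt n\,e^{-2\Lambda}\le\exp(-m^\gamma)$.

Let $m>n$. The smallest tree containing all the $Z_X$ has $M(L+1)$ leaves. At most $2M$ of them belong to any one generation $\ell$, and $1\le\ell\le2n$. On a leaf of generation $\ell$, use the order

$$r_\ell:=\min\{p+1,\ \lceil2dm^\gamma/\ell\rceil\}.$$

The spikes are reproduced exactly, and so is the monomial when $r_\ell=p+1$. Otherwise, the Taylor remainder of the monomial is at most $n^{-p}2^p2^{-\ell r_\ell/d}\le\exp(-m^\gamma)$ pointwise.

Since $r_\ell^d\le1+4d(p+1)^{d-1}m^\gamma/\ell$, the complexity of this approximation to $G_n$ is at most

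$$CM\big(L+p^{d-1}m^\gamma\log n\big)\le CML\,(m/n)^\gamma\log n\le\frac{Cm}{\log^2n}.$$

By (1.1), adding $F$ keeps the complexity below $m$ when $n$ is large. ∎

**Proof of Theorem 1.1(ii).** Put $F_0:=0$, $m_0:=1$, and

$$F_i:=F_{i-1}+G_{n^{(i)}},\qquad m_i:=\max\{\#F_i,\,n^{(i)}\}.$$

Choose the integers $n^{(i)}>m_{i-1}$ successively, so large that Lemma 5.1 applies with $F=F_{i-1}$ and that $f:=\lim F_i$ satisfies $\|f-F_i\|\le e^{-m_i}$ for all $i\ge1$. For $m_{i-1}\le m\le m_i$ we obtain

$$\sigma_m(f)\le\sigma_m(F_i)+e^{-m_i}\le2\exp(-m^\gamma).$$

Suppose that a refinement sequence satisfies (1.5) with some $\gamma'>\gamma^\star$. Fix a large $i$, and write $n=n^{(i)}$ and $F=F_{i-1}$. The $n^{(i)}$ may be chosen so large that $F$ is a polynomial of order at most $p$ on every $X$. Put

$$N_1:=\big\lceil(p\log^2n)^{1/\gamma'}\big\rceil,\qquad N_2:=\big\lceil(3\Lambda)^{1/\gamma'}\big\rceil.$$

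Since $\|f-F_i\|\le e^{-n}$, we have

$$\operatorname{dist}(F+G_n,V_{N_1})\le Ce^{-p\log^2n},\qquad\operatorname{dist}(F+G_n,V_{N_2})\le Ce^{-3\Lambda}.\tag{5.2}$$

Equation (1.4) gives $\xi/(d\gamma^\star)=1-\gamma+\xi/d$ and $\gamma/\gamma^\star=1+\xi<2$. Together with (5.1), this shows that for large $i$

$$N_1\le N_2\le n^2,\qquad N_1\le\tfrac12Mp^d,\qquad N_2<\tfrac14MLp^d.\tag{5.3}$$

First consider $V_{N_1}$. For each $X$, some leaf $K$ meets the child of $X$ that does not contain $Z_X$ in a cell $Y$ of volume at least $n^{-4}$. On an interval of length $h$, a monic polynomial of degree $p$ has mean square at least $(h/4)^{2p}$, the minimizer being the monic Legendre polynomial. If $K$ had order at most $p$, the error on $Y$ would therefore be at least

$$n^{-p}\,|Y|^{1/2}\,(|Y|/4)^p\ge e^{-Cp\log n}.$$

This contradicts (5.2), so $K$ has order greater than $p$. By (5.3), the case $K\subset X$ occurs for at most $M/2$ cells $X$. Hence at least $M/2$ of the cells $X$ lie in leaves of $V_{N_1}$ of order greater than $p$. Since $V_{N_1}\subset V_{N_2}$, all leaves of $V_{N_2}$ that meet these cells have order greater than $p$.

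Now consider $V_{N_2}$, and let $Y$ be the ancestor of $Z_X$ lying $L/2$ generations above it. By (2.1), every polynomial $u$ of order at most $n^2$ satisfies

$$|\langle z_X,u\rangle|\le n^{2d}2^{-L/4}\|u\|_Y\le\tfrac12\|u\|_Y.$$

If $Y$ were contained in a leaf of $V_{N_2}$, the error on $Y$ would thus be at least $\frac12e^{-2\Lambda}$, again contradicting (5.2). So $Y$ is an internal node, and $X$ contains at least $L/2$ leaves of $V_{N_2}$.

Together, the two observations give

$$N_2\ge\#V_{N_2}\ge\frac M2\cdot\frac L2\cdot p^d,$$

which contradicts (5.3). ∎

## References

[1] P. Binev, *Tree Approximation for hp-Adaptivity*, preprint 2015:07; published version in SIAM J. Numer. Anal. **56** (2018), 3346–3357. Theorem numbers refer to the preprint.

[2] P. Binev, W. Dahmen, and R. DeVore, *Adaptive Finite Element Methods with Convergence Rates*, Numer. Math. **97** (2004), 219–268.

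[3] P. Binev and R. DeVore, *Fast Computation in Adaptive Tree Approximation*, Numer. Math. **97** (2004), 193–217.

[4] C. Canuto, R. H. Nochetto, R. Stevenson, and M. Verani, *Convergence and Optimality of hp-AFEM*, Numer. Math. **135** (2017), 1073–1119; arXiv:1503.03996.

[5] R. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[6] R. DeVore and K. Scherer, *Variable Knot, Variable Degree Spline Approximation to $x^\beta$*, in: Quantitative Approximation, Academic Press, 1980, 121–131.

[7] L. Diening, C. Kreuzer, and R. Stevenson, *Instance Optimality of the Adaptive Maximum Strategy*, Found. Comput. Math. **16** (2016), 33–68.

[8] M. Feischl and Ch. Schwab, *Exponential Convergence in $H^1$ of hp-FEM for Gevrey Regularity with Isotropic Singularities*, Numer. Math. **144** (2020), 323–346.

[9] B. Guo and I. Babuška, *The h-p Version of the Finite Element Method, Parts 1 and 2*, Comput. Mech. **1** (1986), 21–41 and 203–220.

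[10] R. Stevenson, *Optimality of a Standard Adaptive Finite Element Method*, Found. Comput. Math. **7** (2007), 245–269.
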